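# On the Social Power Bought by Initial Self-Confidence in the Continuous-Time Self-Appraisal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous-time distributed self-appraisal model with time-varying doubly stochastic interactions, the self-confidence levels of the $n$ individuals are known to become equal. We ask whether the decision that the group reaches in the meantime is also democratic. We show that an individual with initial self-confidence $a\le 1/2$, in a group whose mean self-confidence is $m$, has weight at most
$$\frac1n\Big(\frac{2-3m}{2-3a}\Big)^{1/3}$$
in the consensus opinion, however the network switches and however slowly it mixes. This bound and its extension to $a>1/2$ are sharp when the total self-confidence is unconstrained. When the total is normalized to one, the largest possible multiple of the democratic share has exact order $\ln\frac1{1-a}$ as $a\to1$. The leading constant is $1$ for fixed networks and strictly larger for switching networks.

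## I. Introduction

A group that averages opinions as in the DeGroot model [1] settles on a convex combination of its initial opinions. The coefficient of an individual is called her social power. A large group aggregates information well only if no coefficient is large [2], and the robustness of this property has been studied for fixed networks in [3]. Self-confidence changes the coefficients. If the network is doubly stochastic and individual $i$ keeps a constant self-weight $x_i$ during the discussion, then her power is proportional to $1/(1-x_i)$; see [4], [5].

In the DeGroot-Friedkin model [5], self-weights are revised between discussions. Its behavior on switching networks was analyzed in [6]. Distributed variants revise the self-weights during the discussion, in discrete time [7], [8] or in continuous time [9]; see [10] for related models with stubborn individuals. For the continuous-time model with switching doubly stochastic interactions, Xia, Liu, Başar, and Sun [11] proved that all self-appraisals converge exponentially to the democratic value $1/n$.

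These results on the distributed models describe where the self-appraisals end up. However, opinions and self-appraisals move on the same time scale, so the decision is made while the self-appraisals are still unequal. This raises a question that, to our knowledge, has not been considered: *how much weight in the final decision can an individual obtain by entering the discussion overconfident?* The formula $1/(1-x_i)$ no longer applies. A perturbation estimate based on the rate in [11] deteriorates with the size and the connectivity parameters of the network.

We give three answers, none of which involves these connectivity parameters. First, we find the exact supremum of an individual's power, as a multiple of $1/n$, in terms of her own and the mean initial self-confidence. Second, under the normalization used in [9], [11], we obtain upper and lower bounds of the optimal order. They imply that the consensus is within $O(1/n)$ of the average opinion if the opinions are bounded and no initial self-appraisal is close to one. Third, we determine the asymptotically largest power of a nearly autocratic individual on fixed networks, and prove that switching can increase it by a constant factor.

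Section II presents the model, and Section III shows that the convergence of self-appraisals does not by itself limit power. The theorems are stated in Section IV and proved in Section V. Sections VI and VII contain a discussion and concluding remarks.

### A. Notations

Let $\Delta_n=\{x\in\mathbb R^n:x\ge0,\ \mathbf 1^\top x=1\}$, with vertices $e_1,\dots,e_n$, and let $\Delta_n^*=\Delta_n\setminus\{e_1,\dots,e_n\}$. Vector inequalities hold entrywise, and $\xi_+=\max\{\xi,0\}$. The *complete graph* on $k\ge2$ individuals has all off-diagonal weights equal to $1/(k-1)$. Two individuals are *paired* if each assigns weight one to the other.

## II. The Model

There are $n\ge3$ individuals. Individual $i$ has a self-appraisal $x_i(t)$ and an opinion $z_i(t)$, and she listens to $j$ with weight $c_{ij}(t)$. The relative interaction matrix $C(t)=[c_{ij}(t)]$ is row-stochastic with zero diagonal. It is constant on the intervals $[t_k,t_{k+1})$, where $0=t_0<t_1<\cdots$. With $f(\xi)=\xi(1-\xi)$, the model of [9], [11] is
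$$\dot x_j=-f(x_j)+\sum_i c_{ij}(t)f(x_i),\tag{1}$$
$$\dot z_i=(1-x_i)\Big(\sum_j c_{ij}(t)z_j-z_i\Big).\tag{2}$$
The sign in (2) is that of [9, Eq. (1)].

Given $x(\cdot)$, system (2) is linear. Let $\Phi(t',t)$ be its transition matrix. When the opinions reach a consensus, there are vectors $p(t)\in\Delta_n$ such that
$$\lim_{t'\to\infty}\Phi(t',t)=\mathbf 1p(t)^\top .$$
We call $p=p(0)$ the vector of *social powers*. Thus $p_i$ is the consensus value when $z(0)=e_i$, and $np_i$ is the multiple of the democratic share that individual $i$ obtains.

**Remark 1.** Let $Q=(I-\operatorname{diag}(x))(C-I)$. Since $p(t)^\top z(t)$ is constant along every solution of (2),
$$\dot x=Q^\top x,\qquad \dot p=-Q^\top p.\tag{3}$$
Self-appraisal and power therefore obey the same linear equation in opposite directions of time. The function $p(\cdot)$ is the continuous-time form of Kolmogorov's absolute probability sequence; see [12]. □

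In [9], [11], the initial state lies in $\Delta_n$. We also allow other totals, and work on
$$\Omega_n=\Delta_n^*\cup\{x\ge0:\ x_i+x_j<1\text{ for all }i\ne j\}.$$
Throughout, $m=\mathbf 1^\top x(0)/n$ is the mean self-appraisal, which (1) conserves, and $h(t)=\max_i x_i(t)$.

## III. A Motivating Example

It is shown in [11] that $x(t)$ stays in $\Delta_n$, that its extreme entries are monotone, and that it tends to $\mathbf 1/n$. To see that these properties do not control $p$, we keep (2) but prescribe $x(t)$ instead of solving (1).

Split $n=2N$ individuals into blocks $1,\dots,N$ of size two, and repeat the stages $k=1,\dots,N-1$ periodically. In stage $k$, pair each member of block $k$ with a member of block $k+1$, and pair the two members of every other block with each other. During this stage, give self-appraisal $1/2$ to both members of block $k$ and $0$ to everyone else.

A pair with $i$ in block $k$ and $j$ in block $k+1$ conserves $2z_i+z_j$. Hence all stages conserve the weighted sum of opinions in which the members of block $k$ have weight $2^{-k}$. Each member of the first block therefore has power greater than $1/4$, and each member of the last block has power at most $2^{-n/2}$. Resetting $x(t)$ to $\mathbf 1/n$ once the opinions nearly agree changes these numbers arbitrarily little. A related effect of fluctuating weights on consensus times appears in [13].

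If $x(t)$ follows (1) instead, with the same network and the same initial state, the results below place every power between $1/(8n)$ and $1.59/n$.

## IV. Main Results

We call $C(\cdot)$ *admissible* if it satisfies the three hypotheses of [11].

**Assumption 1.** Every $C(t_k)$ is doubly stochastic with zero diagonal, and all nonzero weights are at least some $\gamma>0$.

**Assumption 2.** For some $B\ge1$, the graphs of any $B$ consecutive matrices $C(t_k)$ have a strongly connected union.

**Assumption 3.** The dwell times $t_{k+1}-t_k$ lie between two positive constants.

Define $g:[0,1)\to[1,\infty)$ by
$$g(a)=\begin{cases}\big(1-\tfrac32a\big)^{-1/3},&0\le a\le\frac12,\\[4pt] \dfrac a{1-a}\,g(1-a),&\frac12<a<1.\end{cases}$$

**Theorem 1.** *Let $C(\cdot)$ be admissible and $x(0)\in\Omega_n$.*

*(a) Every individual satisfies*
$$np_i\le\frac{g(x_i(0))}{g(m)}.\tag{4}$$

*(b) Let $0\le a<1$ and $0<m<\min\{\frac12,1-a\}$. The supremum of $np_1$ over all $n$, all admissible $C(\cdot)$, and all $x(0)\in\Omega_n$ with $x_1(0)=a$ and mean $m$ equals $g(a)/g(m)$. It is approached by periodically switching symmetric matrices.*

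*(c) If $h(0)\le1/2$, then*
$$\sum_i\Big|np_i-1-\frac{x_i(0)-m}{2-3m}\Big|\le26\,\|x(0)-m\mathbf 1\|_2^2 .$$

On the simplex, $m=1/n$, and (4) gives $np_i\le4^{1/3}$ for all individuals but at most one. For the exceptional individual, the bound (4) is of order $1/(1-x_i(0))$. The normalization reduces this to a logarithm.

**Theorem 2.** *Let $C(\cdot)$ be admissible and $x(0)\in\Delta_n^*$. Then, for every $i$,*
$$\frac{1-h(0)}4\le np_i\le8\ln\frac1{1-x_i(0)}+7,\tag{5}$$
*and*
$$\Big\|p-\frac1n\mathbf 1\Big\|_1\le\frac1n\Big(16\ln\frac1{1-h(0)}+15\Big).\tag{6}$$
*For every $n\ge5$ and every value $h(0)\in[\frac12,1)$, there is an example with $np_2<4(1-h(0))$.*

For $0<a<1$, let $\Gamma(a)$ be the supremum of $np_1$ over all $n$, all admissible $C(\cdot)$, and all $x(0)\in\Delta_n^*$ with $x_1(0)=a$. Let $\Gamma_{\rm fix}(a)$ be the same supremum over constant $C$. Put $L=\ln\frac1{1-a}$.

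**Theorem 3.**

*(a) As $a\to0$, one has $0\le g(a)-\Gamma(a)=O(a^2/\ln(1/a))$. In particular, $\Gamma(a)=1+\frac a2+\frac{a^2}2+o(a^2)$.*

*(b) As $a\to1$, one has $L\le\Gamma_{\rm fix}(a)\le L+O(\sqrt L)$.*

*(c) As $a\to1$, one has $(\frac54-o(1))L\le\Gamma(a)\le(4+o(1))L$.*

**Remark 2.** On the simplex, Theorem 1(c) says that, to first order,
$$p_i-\frac1n=\frac{x_i(0)-1/n}{2n-3}$$
for every admissible network. An individual's position in the network thus matters only at second order. Moreover, $g(a)/a$ is strictly decreasing on $(0,\frac12]$ and symmetric about $\frac12$. Hence (4) gives $p_i<x_i(0)$ whenever $\frac1n<x_i(0)<1-\frac1n$, so every such individual overestimates her power. □

## V. Analysis

We use the following form of a standard consensus theorem.

**Lemma 1** ([14, Theorem 1])**.** *Consider $\dot y_i=\sum_{j\ne i}a_{ij}(t)(y_j-y_i)$ with bounded, piecewise continuous, nonnegative weights. Suppose that there are $T,\delta>0$ such that, for every $t$, the arcs $(i,j)$ with $\int_t^{t+T}a_{ij}>\delta$ form a strongly connected graph. Then all $y_i(t)$ converge to a common limit.*

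From now on, $C(\cdot)$ is admissible and $x(0)\in\Omega_n$. Since the columns of $C$ sum to one, (1) becomes
$$\dot x_j=\sum_ic_{ij}\big(f(x_i)-f(x_j)\big)=\sum_ic_{ij}(1-x_i-x_j)(x_i-x_j).\tag{7}$$

**Lemma 2.** *The state $x(t)$ stays in $\Omega_n$ and tends to $m\mathbf 1$, the function $h$ is nonincreasing, and $p(t)$ exists for all $t\ge0$.*

*Proof.* For $x(0)\in\Delta_n^*$, the claims about $x$ and $h$ are [11, Theorem 1 and Lemma 5].

Otherwise, $\sigma(t)=\max_{i\ne j}(x_i+x_j)$ is initially less than one. While $\sigma<1$, (7) is an averaging system with nonnegative weights. Hence $x\ge0$ and $h$ is nonincreasing. Also, the numbers $f(x_i)$ are ordered in the same way as the $x_i$. For a pair attaining $\sigma$, the zero diagonal then gives
$$\dot x_i\le f(x_j)-f(x_i),\qquad \dot x_j\le f(x_i)-f(x_j).$$
So $\sigma$ is nonincreasing. The nonzero weights in (7) are at least $\gamma(1-\sigma(0))$, and Lemma 1 gives $x(t)\to m\mathbf 1$.

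In both cases, the nonzero weights in (2) are at least $\gamma(1-h(0))>0$. Lemma 1 therefore applies to the opinions as well. ∎

The next two lemmas explain the choice of $g$. Put
$$q(a)=(1-a)g(a),\qquad R(a,b)=q(a)-q(b)+g'(b)\big(f(a)-f(b)\big).$$
On $[0,\frac12]$, the function $g$ is increasing and convex, and
$$g'(a)=\frac{g(a)}{2-3a},\qquad q'(a)=-f'(a)g'(a).\tag{8}$$
Both $f$ and $q$ are symmetric about $\frac12$. Since $q'(\frac12)=0$, the functions $q$ and $g$ are continuously differentiable on $[0,1)$. Moreover, $q$ decreases on $[0,\frac12]$, so $0<q\le1$.

**Lemma 3.** *If $a,b\in[0,1)$ and $a+b\le1$, then $R(a,b)\le0$.*

*Proof.* If $a,b\le\frac12$, then (8) gives
$$R(a,b)=\int_b^a\big(g'(b)-g'(\xi)\big)f'(\xi)\,d\xi\le0,$$
because $g'$ is increasing and $f'\ge0$ on this range.

If $a>\frac12$, then $b<\frac12$ and $R(a,b)=R(1-a,b)\le0$.

If $b>\frac12$, put $S=1-b$, so that $a\le S<\frac12$. Since $q'(b)\ge0$,
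$$g'(b)\ge\frac{q(b)}{S^2}=\frac{1-S}{S^2}\,g(S)\ge2g(S)\ge g'(S).$$
Therefore $R(a,b)=R(a,S)+\big(g'(b)-g'(S)\big)\big(f(a)-f(S)\big)\le0$. ∎

**Lemma 4.** *Let $\rho_j=-\sum_ic_{ij}R(x_i,x_j)$. Then $\rho_j\ge0$ and*
$$\frac d{dt}\sum_jg(x_j)z_j=-\sum_j\rho_jz_j.\tag{9}$$
*Consequently, for every $t\ge0$ and every $i$,*
$$np_i(t)\le g(x_i(t))/g(m).\tag{10}$$

*Proof.* Since $c_{jj}=0$, Lemma 3 gives $\rho_j\ge0$. By (2) and (7), the left side of (9) equals
$$\sum_jz_j\Big[g'(x_j)\sum_ic_{ij}\big(f(x_i)-f(x_j)\big)+\sum_ic_{ij}q(x_i)-q(x_j)\Big].$$
The bracket is $-\rho_j$, because $\sum_ic_{ij}=1$.

Now start (2) at time $t$ from $e_i$. The opinions stay nonnegative, so $\sum_jg(x_j)z_j$ is nonincreasing. It starts at $g(x_i(t))$ and tends to $ng(m)p_i(t)$. ∎

Little is lost in (9) if the individuals who interact have nearly equal self-appraisals. We arrange this with the dimension-exchange schedule on the hypercube [15].

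First consider two paired individuals $i,j$. The sum $\sigma=x_i+x_j$ is constant. The difference $x_i-x_j$ decays at rate $2(1-\sigma)$, and $z_i-z_j$ decays at rate $2-\sigma$. Also, $\dot z_i+\dot z_j=(x_i-x_j)(z_i-z_j)$. In time $\tau$, the sum $z_i+z_j$ therefore changes by
$$\frac{(x_i-x_j)(z_i-z_j)}{4-3\sigma}\big(1-e^{-(4-3\sigma)\tau}\big),\tag{11}$$
where the differences are taken at the start.

Take $n=M2^N$ individuals, in blocks of size $M$ labeled $0,\dots,2^N-1$. Block $0$ contains individual 1 and has initial state $x^0$, with mean $a_0\le\frac12$. There are two options:

- $M=1$, in which case we set $\pi=1$.
- $M\ge3$ and $x^0\in\Omega_M$, in which case $\pi$ is the power of individual 1 when block $0$ runs alone on the complete graph.

Choose $a_1,\dots,a_N\in[0,\frac12)$. For $0\le k<N$, give all members of the blocks with labels in $[2^k,2^{k+1})$ the initial self-appraisal $b_k=2a_{k+1}-a_k$. The overall mean is then $a_N$.

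The schedule consists of stages of length $\tau$ and is repeated periodically. If $M\ge3$, it opens with a stage in which each block forms a complete graph. Then, for $k=0,\dots,N-1$, stage $k$ pairs each individual with her counterpart in the block whose label differs from hers in binary digit $k$. This schedule is symmetric and admissible.

**Lemma 5.** *If the initial state just described lies in $\Omega_n$, then*
$$\lim_{\tau\to\infty}np_1=M\pi\prod_{k=0}^{N-1}\Big(1+\frac{a_k-a_{k+1}}{2-3a_{k+1}}\Big).\tag{12}$$
*If all $|a_k-a_{k+1}|\le\frac14$, the product equals*
$$\frac{g(a_0)}{g(a_N)}\exp\Big(O\Big(\sum_k(a_k-a_{k+1})^2\Big)\Big),\tag{13}$$
*with an absolute implied constant.*

*Proof.* Let $z(0)=e_1$. We claim the following about the start of stage $k$ in the first period. All members of blocks with labels below $2^k$ have state $(x_i,z_i)=(a_k,\zeta_k)+o(1)$ as $\tau\to\infty$, for some $\zeta_k$, and no other individual has moved.

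For $k=0$ this holds with $\zeta_0=\pi$, by Lemma 2 if $M\ge3$. In stage $k$, individuals in blocks with labels at least $2^{k+1}$ meet partners in the same state and do not move. All other pairs start from $(a_k,\zeta_k)+o(1)$ and $(b_k,0)$. Since $a_k+b_k=2a_{k+1}<1$, the pair solution and (11) give the claim for $k+1$, with
$$\zeta_{k+1}=\frac{\zeta_k}2\Big(1+\frac{a_k-a_{k+1}}{2-3a_{k+1}}\Big).$$
After one period, every opinion is $\zeta_N+o(1)$, and hence so is the consensus value. This proves (12).

For (13), take logarithms and use that $(\ln g)'(\xi)=1/(2-3\xi)$ is bounded and Lipschitz on $[0,\frac12]$. ∎

We turn to a nearly autocratic individual on the simplex. In the next two lemmas, $x(0)\in\Delta_n^*$, $x_1(0)=a$, $S(t)=1-x_1(t)$, and $s$ is a number with $S(0)<s\le\frac13$. Let $T$ be the first time at which $S=s$, which is finite by Lemma 2. On $[0,T]$,
$$\dot S=\sum_{j\ne1}c_{j1}\big(f(S)-f(x_j)\big)\ge0.\tag{14}$$
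Set $w_1\equiv0$, and let $w_j$, $j\ne1$, solve the corresponding equations of (2) with $w_j(0)=1$. Then $0\le w\le\mathbf 1$. Define
$$\alpha(t)=\sum_jc_{1j}(t)w_j(t).$$
This is the disagreement that individual 1 would hear if she never changed her opinion.

**Lemma 6.** $\displaystyle np_1\le\frac{g(s)}s-1+\int_0^T\alpha\,dt.$

*Proof.* Let $z(0)=e_1$ and $\hat z=\mathbf 1-w$. Since $z_1\le1=\hat z_1$, the comparison principle for linear systems with nonnegative off-diagonal coefficients gives $z\le\hat z$.

Put $U=\sum_{j\ne1}g(x_j)\hat z_j$, so that $U(0)=0$. The computation in Lemma 4 gives
$$\dot U=-\sum_{j\ne1}\rho_j\hat z_j+q(S)\alpha+\sum_{i\ne1}c_{i1}\big(q(x_i)-q(S)\big).$$
By $R(x_i,S)\le0$ and (14), the last sum is at most $g'(S)\dot S$. Hence $U(T)\le g(s)-1+\int_0^T\alpha$.

By (10),
$$np_1=np(T)^\top z(T)\le g(1-s)+U(T).$$
Finally, $g(1-s)+g(s)=g(s)/s$. ∎

The time $T$ has no bound in terms of $a$. If one other individual holds almost all of the remaining self-appraisal and is almost paired with individual 1, then $S$ barely grows. But that individual soon agrees with individual 1, which makes $\alpha$ small. The next lemma quantifies this trade-off.

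**Lemma 7.** *One has*
$$\int_0^T\alpha\,dt\le\frac{4L+2}{1-\frac32s}.$$
*If $C$ is constant, then also $\int_0^T\alpha\,dt\le L/(1-s)^2$.*

*Proof.* *Step 1.* For $j\ne1$, put $y_j=x_j/S$. These numbers sum to one. Let $\nu=\sum_{j\ne1}c_{j1}(1-y_j)$. By (14),
$$\dot S=S\sum_{j\ne1}c_{j1}(1-y_j)(1-S-x_j)\ge S(1-2S)\nu .$$
Since $s\le\frac13$,
$$\int_0^T\nu\,dt\le\Big[\ln\frac S{1-2S}\Big]_{S(0)}^{s}\le L.\tag{15}$$

*Step 2.* Put $\kappa=1-\frac32s$ and
$$\Psi=\sum_{j\ne1}(2y_j-1)_+(1+w_j).$$
At most one term is nonzero, so $0\le\Psi\le2$. The function $\Psi$ is Lipschitz on $[0,T]$. We claim that, almost everywhere,
$$\kappa\alpha+\dot\Psi\le4\nu.\tag{16}$$

If all $y_j\le\frac12$, then $\Psi$ is at its minimum, so $\dot\Psi=0$ wherever the derivative exists. In this case $\nu\ge\frac12$ and $\alpha\le1$, and (16) holds.

Otherwise, $y:=y_k>\frac12$ for some $k$. Write
$$\theta=1-y,\qquad\epsilon=1-c_{1k},\qquad\eta=1-c_{k1}.$$
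Every other $y_j$ is at most $\theta$. Directly from the definitions,
$$\alpha\le\epsilon+w_k,\qquad \nu\ge\theta+(2y-1)\eta,\qquad \dot w_k\le\eta-\kappa w_k.\tag{17}$$

Let $D=\big(f(S)-f(x_k)\big)/S=\theta(1-S-x_k)\le\theta$. By (14), $\dot S\ge SD$. Since column $k$ of $C$ sums to one,
$$\dot x_k\le(1-\epsilon)f(S)+\epsilon f(\theta S)-f(x_k)=SD-\epsilon Sy(1-S-\theta S)\le S\Big(D-\frac{\kappa\epsilon}2\Big).$$
Thus $\dot y=(\dot x_k-y\dot S)/S\le\theta^2-\kappa\epsilon/2$. It follows that
$$\dot\Psi=2(1+w_k)\dot y+(2y-1)\dot w_k\le4\theta^2-\kappa\epsilon+(2y-1)\eta-\kappa(1-2\theta)w_k .$$
Using (17) and $\theta<\frac12$, we obtain
$$\kappa\alpha+\dot\Psi\le4\theta^2+2\theta+(2y-1)\eta\le4\nu.$$
This proves (16). Integrating it and using (15) gives the first assertion.

*Step 3.* Let $C$ be constant, and let $\hat C$ be $C$ without its first row and column. Put
$$v(t)=e^{(\hat C-I)t}\mathbf 1,\qquad\beta(t)=\sum_{j\ne1}c_{1j}v_j(t).$$
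Since $\hat C$ is substochastic, $0\le v\le\mathbf 1$ and $\dot v=(\hat C-I)v\le0$. On $[0,T]$ we have $1-x_j\ge1-s$ for $j\ne1$. Hence $v((1-s)t)$ is a supersolution of the equations for $w$. This gives $\alpha(t)\le\beta((1-s)t)$, and so
$$(1-s)\int_0^T\alpha\,dt\le\int_0^T\beta\,dt.$$

Now let $V(t)=\sum_{j\ne1}x_j(t)v_j(T-t)$, so that $0\le V\le S$. By (1),
$$\dot V=f(S)\beta(T-t)-\sum_{j\ne1}x_j^2\,\dot v_j(T-t)\ge(1-s)S\beta(T-t).$$
Dividing by $S$ and integrating by parts,
$$(1-s)\int_0^T\beta\,dt\le\Big[\frac VS\Big]_0^T+\int_0^T\frac{V\dot S}{S^2}\,dt\le1+\ln\frac s{S(0)}\le L.$$
The second assertion follows. ∎

With these lemmas we prove the three theorems.

*Proof of Theorem 1.* (a) This is (10) at $t=0$.

(b) Suppose first that $a\le\frac12$. In Lemma 5, take $M=1$ and let $a_0,\dots,a_N$ be equally spaced from $a$ to $m$. Then $b_k=a+(k+2)(m-a)/N$ lies in $[0,\frac12)$ for large $N$, so the initial state is in $\Omega_n$. By (13), the limit (12) tends to $g(a)/g(m)$ as $N\to\infty$.

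Now suppose that $a>\frac12$, and put $S=1-a>m$. Take
$$x^0=(a,S-\delta,\dots,S-\delta)\in\Omega_M,$$
with $\delta>0$ small. For $\delta=0$, this state is an equilibrium of (7), since $f(a)=f(S)$. The opinions then conserve $\sum_iz_i/(1-x_i)$, so from $z(0)=e_1$ they converge to
$$\pi_0=\frac a{a+(M-1)S}.$$
Fix a time at which they are all close to $\pi_0$. By continuous dependence, they are also close to $\pi_0$ at that time when $\delta$ is small. The consensus value lies in their convex hull, so $\pi\to\pi_0$ as $\delta\to0$.

Let $a_0,\dots,a_N$ be equally spaced from the mean of $x^0$ to $m$, with $N$ large. As $\delta\to0$ and then $M\to\infty$,
$$M\pi\to\frac aS,\qquad a_0\to S,\qquad b_k\to S-\frac{(k+2)(S-m)}N\in(0,S).$$
So the initial state eventually lies in $\Omega_n$. Letting $N\to\infty$ last, Lemma 5 yields the value $\frac aS\,g(S)/g(m)=g(a)/g(m)$.

(c) Write $x_i=x_i(0)$, and put
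$$d_i=\frac{g(x_i)}{g(m)}-np_i,\qquad \tilde d_i=\frac{g(x_i)}{g(m)}-1-\frac{x_i-m}{2-3m}.$$
By (a), $d_i\ge0$. On $[0,\frac12]$ we have $0\le g''\le4^{7/3}<26$. Taylor's theorem and (8) therefore give $0\le\tilde d_i\le13(x_i-m)^2$. Since $\sum_ip_i=1$,
$$\sum_id_i=\sum_i\tilde d_i\le13\,\|x-m\mathbf 1\|_2^2.\tag{18}$$
The sum to be bounded is $\sum_i|\tilde d_i-d_i|$, and the claim follows. By (10), the same argument gives (18) at any time $t$ with $h(t)\le\frac12$. ∎

*Proof of Theorem 2.* *Step 1: upper bounds.* Let $a=x_i(0)$. If $a\le\frac23$, then $np_i\le g(\frac23)<3$. Otherwise, Lemmas 6 and 7 with $s=\frac13$ give
$$np_i\le3\cdot2^{1/3}+3+8L<8L+7.$$

For (6), use $\|p-\mathbf 1/n\|_1=\frac2n\sum_i(np_i-1)_+$. By (4) and convexity, a term with $x_i(0)\le\frac12$ is at most $1.2\,x_i(0)$. There is at most one other term, and the bound just proved applies to it.

*Step 2: lower bound.* Put $r_j(t)=p_j(t)/g(x_j(t))$. By (3) and (7),
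$$-g(x_j)\dot r_j=\sum_ic_{ij}q(x_i)(r_i-r_j)-\rho_jr_j .$$
At an index minimizing $r_j$, this gives $\dot r_j\le\rho_jr_j/g(x_j)$. Moreover, (10) and $\sum_jp_j(t)=1$ imply that $p(t)\to\mathbf 1/n$. Grönwall's inequality for $\min_jr_j$ therefore yields
$$np_i\ge\frac{e^{-J}}{g(1/n)}\ge2^{-1/3}e^{-J},\qquad J=\int_0^\infty\sum_j\frac{\rho_j}{g(x_j)}\,dt.\tag{19}$$

We split $J$ according to whether $x_j>\frac12$. This inequality holds for at most one individual, and only on an initial time interval. On that interval, $q(x_i)\ge q(x_j)$ for all $i\ne j$, so $\rho_j\le-\frac d{dt}g(x_j)$. If the interval is nonempty, this part of $J$ is at most
$$\ln\frac{g(h(0))}{g(1/2)}\le\ln\frac1{1-h(0)}.$$

For the remaining part, put $u_j=\min\{x_j,1-x_j\}$ and $\tilde\rho_j=-\sum_ic_{ij}R(u_i,u_j)$. Then $\tilde\rho_j\ge0$, and $\tilde\rho_j=\rho_j$ when $x_j\le\frac12$. Define
$$E(b)=\int_0^b\Big(g'(\min\{\xi,1-\xi\})-\frac12\Big)d\xi,$$
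whose integrand is nonnegative. By double stochasticity, the $q$ terms cancel in $\sum_j\tilde\rho_j$. Since also $\sum_j\dot x_j=0$,
$$\sum_j\tilde\rho_j=-\sum_jg'(u_j)\dot x_j=-\frac d{dt}\sum_jE(x_j).$$

Let $E_0=E(\frac12)=4^{1/3}-\frac54<0.34$. By convexity, $E(b)\le2E_0b$ on $[0,\frac12]$. By symmetry, $E(b)\le2E_0$ on $[0,1]$. Hence $\sum_jE(x_j(0))\le3E_0<1.02$, and this bounds the remaining part of $J$. Since $2^{-1/3}e^{-1.02}>\frac14$, (19) gives the lower bound in (5).

*Step 3: the example.* Write $h=h(0)$, and take $x(0)=(h,1-h,0,\dots,0)$ and $z(0)=e_2$. First pair individuals 1 and 2 for time $\tau$. Next, let $\{1,2,3\}$ form a complete graph for time $\tau$. In both stages, the other individuals form a separate complete graph. Afterwards use the complete graph on everyone.

In the first stage $x$ is constant, and by (11) both $z_1$ and $z_2$ reach $1-h+o(1)$ as $\tau\to\infty$. At time $2\tau$, three individuals have self-appraisal $\frac13+o(1)$ and opinion at most $1-h+o(1)$. All other opinions are zero. By (10),
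$$np_2\le3\cdot2^{1/3}(1-h)+o(1),$$
which is less than $4(1-h)$ for large $\tau$. ∎

*Proof of Theorem 3.* (a) Theorem 1(a) gives $\Gamma\le g$. For the lower bound, let $a$ be small and $K=\lfloor\log_2(1/a)\rfloor$. Apply Lemma 5 with $M=1$, $N$ large, and
$$a_k=a\Big(1-\frac k{K+1}\Big)\ \ (k\le K),\qquad a_k=2^{K-k}a_K\ \ (K\le k<N),\qquad a_N=2^{-N}.$$
For $k<N-1$, clearly $b_k\ge0$. Also $b_{N-1}=2^{1-N}(1-2^Ka_K)\ge0$. The mean is $2^{-N}=1/n$, so the initial state lies in $\Delta_n^*$. Furthermore,
$$\sum_k(a_k-a_{k+1})^2\le\frac{a^2}{K+1}+O(4^{-N}).$$
Letting $N\to\infty$ in (13) gives $\Gamma(a)\ge g(a)\exp(-O(a^2/K))$.

(b) The upper bound follows from Lemmas 6 and 7 with $s=L^{-1/2}$.

For the lower bound, take the complete graph, $x_j(0)=(1-a)/(n-1)$ for $j\ne1$, and $z(0)=e_1$. Individuals $2,\dots,n$ remain identical. The difference $D=z_1-z_2$ satisfies
$$\dot D=-\Big(1-x_1+\frac{1-x_2}{n-1}\Big)D,\qquad(n-1)p_1=\int_0^\infty(1-x_2)D\,dt.$$
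Let $\xi$ solve $\dot\xi=-\xi(1-\xi)$ with $\xi(0)=a$. As $n\to\infty$, we have $x_2\to0$, $x_1\to\xi$, and $D\to\xi/a$ on bounded time intervals. By Fatou's lemma,
$$\Gamma_{\rm fix}(a)\ge\frac1a\int_0^\infty\xi\,dt=\frac La\ge L.$$

(c) The upper bound again follows from Lemmas 6 and 7 with $s=L^{-1/2}$.

For the lower bound, we let individual 1 listen to a new person in each stage, while the previous one listens to her. Put $\tau=\ln2$, $K=\lfloor5L/(4\tau)\rfloor$, and $T=K\tau$. Take $n$ large and any $x(0)\in\Delta_n^*$ with $x_1(0)=a$. For $0\le k<K$, use the following weights during stage $k$, the interval $[k\tau,(k+1)\tau)$:

- Individual 1 listens only to $k+3$, and $k+2$ listens only to 1.
- Individual $k+3$ listens equally to the $n-3$ individuals outside $\{1,k+2,k+3\}$.
- Each of these $n-3$ individuals listens equally to $k+2$ and to the other $n-4$ of them.

After time $T$, use the complete graph. All these matrices are doubly stochastic and irreducible with zero diagonal, so $C(\cdot)$ is admissible.

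*Step 1: self-appraisals.* Let $S=1-x_1$ and $s=1/200$, and consider times up to which $S\le s$. We always have $\dot S\le S$. Fix $1\le k<K$ and let $j=k+2$. During stage $k-1$, we have $\dot x_j\ge(1-s)S-x_j$. Hence
$$x_j(k\tau)\ge(1-s)S(k\tau)\int_0^\tau e^{-2t}dt=\frac38(1-s)S(k\tau).$$
During stage $k$, we have $\dot x_j\ge-x_j$ and $\dot S=f(S)-f(x_j)$. At time $k\tau+t$, therefore,
$$\frac{\dot S}S\le1-\frac38(1-s)^2e^{-2t}.$$
So over this stage, $\ln S$ increases by at most
$$\tau-\frac9{64}(1-s)^2=\Big(\frac45-c\Big)\tau .$$
The absolute constant $c$ is positive, because $\frac9{64}(1-s)^2>0.139>\tau/5$.

Allowing an increase of $\tau$ for stage $0$ and another $\tau$ for an incomplete stage, we get $S(t)\le4e^{-5cL/4}$ for $t\le T$. For large $L$ this is less than $s$, so the estimate holds on all of $[0,T]$. In particular, $(T+2)S(T)\to0$ as $a\to1$, uniformly in $n$.

*Step 2: opinions.* Let $z(0)=e_1$ and $Z=\mathbf 1^\top z$. By (9), $Z\le g(a)$ at all times. Put $\delta=g(a)/(n-3)$. Until the end of stage $k$, all weights assigned by individual $k+3$ are at most $1/(n-3)$. Hence $z_{k+3}\le\delta$ throughout that stage. Also, $\dot z_1\ge-S$.

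By double stochasticity, $\dot Z=\sum_ix_i\big(z_i-(Cz)_i\big)$. On $[0,T]$, this gives $\dot Z\ge(1-S)(z_1-\delta)-S$, and so
$$Z(T)\ge T\big(1-(T+2)S(T)-\delta\big).$$

After time $T$, we have $\dot Z\ge-\delta$. For $n\ge5$, we also have $\dot S\ge S/4$ while $S\le\frac12$. Thus $x_1$ reaches $\frac12$ at some time $T'\le T+4L$. Applying (18) at time $T'$, and using $0\le z\le\mathbf 1$, we obtain
$$np_1=np(T')^\top z(T')\ge\frac{Z(T)-4L\delta}{g(1/n)}-13.$$
Let $n\to\infty$ and then $a\to1$. This gives $\Gamma(a)\ge(1-o(1))T=(\frac54-o(1))L$. ∎

## VI. Discussions

The cube root reflects the equal speeds of opinions and self-appraisals. Suppose that the right side of (1) is multiplied by $\lambda>0$. The proof of Lemma 4 then requires $q'=-\lambda f'g'$, whose solution is
$$g_\lambda(a)=\Big(1-\frac{1+2\lambda}{1+\lambda}\,a\Big)^{-1/(1+2\lambda)}.$$
This function is convex on $[0,\frac12]$, so the same proof gives (4) with $g_\lambda$ whenever $h(0)\le\frac12$. As $\lambda\to0$, it tends to the factor $1/(1-a)$ of the DeGroot-Friedkin model [5]. As $\lambda\to\infty$, it tends to one.

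Connectivity is needed only to ensure that the self-appraisals and the opinions converge. The monotonicity in (9) uses neither connectivity nor bounds on the weights or dwell times. This is why the estimates do not depend on the convergence rate.

The examples proving Theorem 1(b) have total self-appraisal greater than one. On the simplex, we have shown that $g$ is exact to second order at $a=0$ and that $\Gamma$ grows logarithmically at $a=1$. We have not determined $\Gamma$ at intermediate values, and Theorem 3(c) leaves a gap between the constants $5/4$ and $4$.

## VII. Conclusion

We have studied the weights of the decision produced by the continuous-time self-appraisal model on switching doubly stochastic networks. Arbitrary fluctuations of self-confidence can give one individual a constant fraction of the power in a group of any size. Under reflected appraisal, her power is at most $g(a)/g(m)$ times the democratic share, and this bound is sharp. With normalized self-appraisals, even a nearly autocratic individual gains only a logarithmic factor. It would be of interest to find the corresponding law for the discrete-time model of [7], [8].
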